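# Sharp Learning-Rate Thresholds for Hysteretic Q-Learning under Unique and Multiple Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hysteretic Q-learning is a standard method for decentralized cooperative reinforcement learning, but it has not been known which learning rates make it find an optimal joint policy. Each agent raises its action values at a constant rate $\alpha$ and lowers them at a smaller constant rate $\beta$. We analyze the unmodified $\epsilon$-greedy algorithm and ask when the long-run fraction of suboptimal episodes vanishes with $\epsilon$. For deterministic Markov games with $n\ge4$ agents, horizon $H$, and a unique optimum with small gap $\Delta$, the critical value of $\beta$ has order $\Delta/\big(n(H+\alpha^{-1}\log(1/\Delta))\big)$, whatever the numbers of states and actions. Our upper and lower bounds have the same leading constant for large teams. The guarantee also survives rare corruptions that defeat the choice $\beta=0$. Ties change the answer. In repeated games the critical rate is exponentially small in $n$ when the optima are isolated, and it is zero in general: in one fixed game, every pair of rates plays optimally only an $O(\epsilon)$ fraction of the time.

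## 1 Introduction

Independent learners share a reward but do not observe each other's actions. An action that belongs to an optimal joint action can therefore look poor, simply because the teammates rarely play their parts (Claus and Boutilier, 1998). Distributed Q-learning avoids this problem by never lowering an action value. With a suitable tie-breaking rule, it is optimal in deterministic games (Lauer and Riedmiller, 2000). However, it never recovers from an overestimate.

Hysteretic Q-learning (Matignon et al., 2007) instead lowers values slowly, at a rate $\beta$ below the rate $\alpha$ used to raise them. It is a basic method in the field and underlies deep variants (Omidshafiei et al., 2017; Amato, 2024). The guarantee for $\beta=0$ does not extend to it, and the lack of a guarantee has motivated replacement algorithms (Jiang and Lu, 2023).

We study the algorithm with both rates constant and with $\epsilon$-greedy exploration. The number of episodes tends to infinity first, and then $\epsilon\downarrow0$. A larger $\beta$ removes overestimates faster, so we ask how large $\beta$ can be while the team still plays optimally in the long run.

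**Related work.**
*Optimistic independent learners.* Mihatsch and Neuneier (2002) prove convergence of the asymmetric update for one agent with decreasing steps. Rowland et al. (2021) relate hysteresis to expectiles. Panait et al. (2008) analyze lenient learners through an evolutionary model. Matignon et al. (2012) compare these methods empirically and list selection among several optima as a main difficulty. Optimality is known for other decentralized algorithms, which use search modes, exploration phases, or additional value functions (Marden et al., 2014; Yongacoglu et al., 2022; Jiang and Lu, 2023). We know of no earlier result that determines the admissible rates for hysteretic Q-learning itself.

*Constant rates and rare exploration.* Our criterion is that of stochastic stability (Young, 1993). Comparing the costs of entering and leaving a convention is the radius–coradius idea of Ellison (2000). Dolgopolov (2024) applies stochastic stability to Q-learning in the prisoner's dilemma, and Banchio and Mantegazza (2022) show that Q-learners can synchronize their switches. We use the geometric forgetting of the constant-step expectile recursion from Lee et al. (2026), and an exponential drift argument in the manner of Hajek (1982).

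**Our contributions.** We locate the critical rate for three classes of games.

1. With a unique optimum, we prove a finite-time guarantee and a matching lower bound. The critical rate has order $\Delta/(n(H+k))$, where $k=\log\Delta/\log(1-\alpha)$.
2. In repeated games with isolated optima, a small positive $\beta$ coordinates the team without a coordination rule. The critical rate is $e^{-\Theta(n)}$.
3. With arbitrary ties, the algorithm can fail for all $0<\beta\le\alpha<1$ and all admissible initial tables. Thus the theorem of Lauer and Riedmiller has no hysteretic counterpart in full generality.

**Notation.** We write $x_+=\max(x,0)$. For events $E_t$, put $\operatorname{freq}(E)=\limsup_{T}T^{-1}\sum_{t<T}\mathbb P(E_t)$. In limits as $\epsilon\downarrow0$, the positive constants $c,C$ and those hidden in $O(\cdot)$ may depend on the game and the learning rates. The relation $\asymp$ hides only absolute constants.

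## 2 Hysteretic Q-Learning in Cooperative Games

There are $n\ge2$ agents and $H$ layers of states. Each episode starts at the same state $s_1$. At a state $s$, each agent $i$ chooses one of at most $m$ actions, where $m\ge2$. The joint action $a$ determines a common reward $r(s,a)\ge0$ and a state $s'$ in the next layer. The return of every episode is at most $1$. The case $H=1$ is a repeated game.

Let $V_*$ be the optimal value function of the team, and put
$$Q_*^i(s,a^i)=\max_{a^{-i}}\{r(s,a)+V_*(s')\}.$$
All comparisons between tables refer to reachable states.

### 2.1 The recursion

Fix $0<\beta\le\alpha<1$. Agent $i$ keeps a table $Q^i(s,a^i)$. With probability $\epsilon$ it draws its action uniformly. Otherwise it plays greedily, breaking ties by a fixed order. All draws are independent. After each step it sets
$$Q^i(s,a^i)\leftarrow F\Big(Q^i(s,a^i),\ r(s,a)+\max_bQ^i(s',b)\Big),$$
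where the maximum is zero after layer $H$ and
$$F(q,y)=q+\alpha(y-q)_+-\beta(q-y)_+.\tag{1}$$
We call $y$ the target. A table is *admissible* if its entries in layer $h$ lie in $[0,H-h+1]$. Updates with rewards in $[0,1]$ preserve admissibility. We write $Z_t$ for all the tables at the start of episode $t$.

### 2.2 Expectile form and geometric forgetting

Update (1) is constant-step stochastic gradient descent for the expectile of level $\alpha/(\alpha+\beta)$. Since $\beta\le\alpha$,
$$F(q,y)=\max\{(1-\alpha)q+\alpha y,\ (1-\beta)q+\beta y\}.\tag{2}$$
Thus $F$ is increasing in both arguments and is a $(1-\beta)$-contraction in $q$, uniformly in $y$. This is the contraction behind Proposition 2.1 of Lee et al. (2026). It holds path by path, so it also applies to targets produced by other learners. In particular,
$$q_j\le\bar y+(1-\beta)^j(q_0-\bar y)_+\tag{3}$$
after $j$ updates whose targets are at most $\bar y$.

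The expectile also indicates what a continuity argument from $\beta=0$ can give. Suppose an action pays $1$ with probability $w$ and $0$ otherwise. Its expectile is $\alpha w/(\alpha w+\beta(1-w))$, which exceeds $1-\Delta$ exactly when
$$\frac\beta\alpha<\frac{w\Delta}{(1-w)(1-\Delta)}.\tag{4}$$
If all teammates must explore at once, then $w=(\epsilon/m)^{n-1}$. The bound (4) is then exponentially small in $n$ and vanishes with $\epsilon$. We show that the constant-step algorithm needs far less hysteresis.

### 2.3 Long-run optimality and the critical rate

An episode is *optimal* if its return is $V_*(s_1)$. Let $\operatorname{Opt}(\epsilon)$ and $\operatorname{Err}(\epsilon)$ be the frequencies of optimal and suboptimal episodes.

Fix $\alpha$ and a class $\mathcal G$ of games. Say that $\beta$ *succeeds* if $\operatorname{Err}(\epsilon)\to0$ as $\epsilon\downarrow0$, for every game in $\mathcal G$ and all admissible initial tables. The critical rate is
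$$\beta_c(\mathcal G)=\sup\{b\in[0,\alpha]:\text{ every }\beta\in(0,b)\text{ succeeds}\}.$$

A *deviation* is one agent's play of a non-greedy action. An episode, or a visit to a state, is *quiet* if it has no deviation.

## 3 Games with a Unique Optimum

We first bound the probability of losing an optimal policy (Section 3.1). We compare this with the time needed to learn it (Section 3.2), and then show that the comparison is sharp (Section 3.3).

### 3.1 Gap condition and localization

**Assumption 3.1 (Unique optimum).** One sequence of joint actions $o_1,\dots,o_H$ is optimal, and every other sequence has return at most $V_*(s_1)-\Delta$, where $\Delta>0$.

Let $s_1,\dots,s_H$ be the optimal path. Define the deficits
$$M_h=\max_i\big(V_*(s_h)-Q^i(s_h,o_h^i)\big)_+,\qquad \bar M_h=\max_{j\ge h}M_j,$$
with $M_{H+1}=0$. Put $\Lambda=\alpha/(2nH\epsilon)$.

**Lemma 3.1 (Localization).** *Suppose Assumption 3.1 holds and $\Lambda\ge1$. Suppose that initially $Q\le Q_*+\xi$ and $\bar M_h\le x<y\le\Delta-\xi$, where $\xi\ge0$. Then for every stopping time $\sigma$,*
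$$\mathbb P\big(\bar M_h(t)\ge y\text{ for some }t\le\sigma\big)\le2\big(H\Lambda^{x/\beta}+\mathbb E\sigma\big)\Lambda^{-y/\beta}.$$

The proof is in Appendix B.1. Although deficits pass between layers, the exponent $y/\beta$ does not deteriorate with $H$. The lemma also allows the layers to be visited at very different frequencies, as they are during learning.

### 3.2 The optimality guarantee

Fix $\zeta\in(0,1)$ and set
$$\xi=\frac{\zeta\Delta}{2H+2},\qquad k_+=\Big\lceil\frac{\log\xi}{\log(1-\alpha)}\Big\rceil,\qquad J=\Big\lceil\frac{\log(H^2/\xi)}\beta\Big\rceil,\qquad N_+=n(H-1+k_+).$$

**Theorem 3.1 (Finite-time guarantee).** *Suppose Assumption 3.1 holds and $\Lambda\ge1$. For any admissible initial tables there is a stopping time $\tau$ with*
$$\mathbb E\tau\le\bar T:=H(4nHJ\log m+k_+)\,(m/\epsilon)^{N_+}$$
*such that, for every integer $T\ge0$, the greedy path is optimal at all times in $[\tau,\tau+T]$ with probability at least*
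$$1-2H^2\Lambda^{-\xi/\beta}-2(\bar T+T)\Lambda^{-(1-\zeta)\Delta/\beta}.$$

The next corollary allows each episode to be *corrupted*, independently with probability $\delta\ge0$. In a corrupted episode the rewards in $[0,1]$ and the transitions to the next layer are arbitrary. We count such an episode as suboptimal.

**Corollary 3.1 (Long-run optimality).** *Suppose Assumption 3.1 holds and $\beta<(1-\zeta)\Delta/N_+$. For small $\epsilon$, with $C$ independent of $\epsilon$ and $\delta$,*
$$\operatorname{Err}(\epsilon)\le nH\epsilon+C\epsilon^{(1-\zeta)\Delta/\beta-N_+}+C\delta\epsilon^{-N_+}.$$

The proofs are in Appendices B.2 and B.3. Roughly, losing the optimum takes $\Delta/\beta$ deviations. Learning it takes $n(H-1)$ deviations to reach the last layer and $nk_+$ to raise the values there.

*Remark.* With $\beta=0$, corruptions can be fatal for every $\delta>0$. Take two actions with rewards $1/2$ and $0$, and let corruptions pay $1$ for the second. Its value then increases to $1$, and it eventually stays greedy forever. From now on $\delta=0$.

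### 3.3 The matching lower bound

For $\Delta<1/7$, put $k_-=\lceil\log(7\Delta)/\log(1-\alpha)\rceil$.

**Theorem 3.2 (Failure above the threshold).** *Let $n\ge4$ and $\beta\le\Delta<1/7$, and suppose that*
$$\frac{\Delta}{(1-\Delta)\beta}+5\le(n-3)(H-1+k_-).\tag{5}$$
*There is a game with $m=2$ satisfying Assumption 3.1 in which $\operatorname{Opt}(\epsilon)=O(\epsilon)$ for all initial tables with $0\le Q\le Q_*$.*

The conclusion covers both zero initialization and initialization at the exact values $Q_*$.

**Corollary 3.2 (Critical rate).** *Let $\mathcal U$ be the class of games satisfying Assumption 3.1 with given $n,H,\Delta$. Let $\alpha\le1/2$ and $k=\log\Delta/\log(1-\alpha)$. If $n\ge4$ and $\Delta\le\min(1/H,2^{-12})$, then*
$$\beta_c(\mathcal U)\asymp\frac{\Delta}{n(H+k)}.$$
*The ratio of the two sides tends to $1$ if $n\to\infty$, $\Delta\to0$, and $\log H=o(\log(1/\Delta))$.*

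The proofs are in Appendices B.4 and B.5. The learning time $\bar T$ is large, but its exponent is also nearly sharp. For the rates of Corollary 3.1, with $n\ge4$ and $\Delta<1/7$, Step 4 of Appendix B.4 gives tables from which learning takes expected time at least $c\epsilon^{-(n-3)(H-1+k_-)}$.

## 4 Games with Multiple Optima

In this section $H=1$, the largest payoff is $1$, and every suboptimal payoff lies in $[0,1-\Delta]$. Several joint actions may be optimal.

### 4.1 Isolated optima

**Assumption 4.1 (Isolated optima).** Any two optimal joint actions differ in the actions of at least two agents.

After rescaling, the penalty game of Claus and Boutilier (1998) is an example.

**Theorem 4.1 (Coordination among isolated optima).** *Suppose Assumption 4.1 holds, and put $u=n\lceil\log(\Delta/4)/\log(1-\alpha)\rceil$. If*
$$\beta<\frac{\Delta(1-\alpha)^u}{2(u+1)},\tag{6}$$
*then $\operatorname{Err}(\epsilon)=O(\epsilon)$ for all admissible initial tables.*

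The proof is in Appendix C.1. Condition (6) is exponentially small in $n$. We show next that this cannot be avoided.

### 4.2 Failure through synchronization

Consider games with *core agents*, who choose $0$ or $1$, and *followers*, who choose *in* or *out*. If any follower is out, the payoff is $1/2$. If all followers are in, the payoff is $1$ when the core wins and $0$ when it loses.

- In the game $G_2$ there are two core agents. They win when their actions agree.
- In the game $G_4$ there are four core agents. They win when at most one of them plays $1$.

Both games have gap $1/2$, and $G_2$ satisfies Assumption 4.1.

**Theorem 4.2 (Failure with ties).** *For all admissible initial tables, $\operatorname{Opt}(\epsilon)=O(\epsilon)$ in each of the following cases:*

1. *the game is $G_2$ and $n\ge2\lceil\log(\alpha\beta)/\log(1-\alpha)\rceil+11$;*
2. *the game is $G_4$, $n\ge20$, and the rates $0<\beta\le\alpha<1$ are arbitrary.*

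The proof is in Appendix C.2. When each core agent has two nearly equal values, one loss makes all of them switch together. They can then alternate between two losing profiles without any further deviation. A smaller $\beta$ slows the resulting decline but does not stop it.

**Corollary 4.1 (Three regimes).** *Fix $\alpha\in(0,1)$ and $\Delta<1/7$. For repeated games with gap at least $\Delta$, as $n\to\infty$,*
$$\beta_c=\begin{cases}\Theta(1/n)&\text{for a unique optimum},\\ e^{-\Theta(n)}&\text{for isolated optima},\\ 0&\text{for arbitrary optima}.\end{cases}$$

The first line follows from Corollary 3.1 and Theorem 3.2. The second follows from Theorem 4.1 and from Theorem 4.2(1) with $\beta=\alpha^{-1}(1-\alpha)^{\lfloor(n-11)/2\rfloor}$. The third is Theorem 4.2(2).

## 5 Conclusion

We determined how much hysteresis independent Q-learners need for long-run optimality in deterministic cooperative games. With a unique optimum, an inverse-polynomial rate suffices, and we found its leading constant for large teams and small gaps. Isolated ties require an exponentially small rate. General ties can defeat every rate.

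Several questions remain. Our lower bounds do not cover teams of two or three agents, and Theorem 4.1 treats only repeated games. The negative results keep the rates fixed as $\epsilon\downarrow0$, so they leave open schedules in which $\beta$ shrinks with $\epsilon$. Finally, we allow only rare randomness in the environment. Under substantial noise, expectiles and means can rank actions differently, so a different benchmark is needed.

# Appendix

Throughout, $\bar\alpha=1-\alpha$. For a set $B$ of tables, $\operatorname{freq}(B)$ is the frequency of the events $\{Z_t\in B\}$.

## A Probabilistic Lemmas

**Lemma A.1 (Occupation bound).** *Let $T_0,T_1\ge1$ be integers. Suppose that whenever $Z_t\in B$, the process avoids $B$ during $[t+T_0,t+T_1)$ with conditional probability at least $\pi$. Then $\operatorname{freq}(B)\le T_0/(\pi T_1)$.*

*Proof.* Mark $t$ if $Z_t\in B$ and the avoidance event occurs. Two marked times cannot differ by an amount in $[T_0,T_1)$. Hence any $T_1$ consecutive times contain at most $T_0$ marks. Also $\mathbb P(t\text{ is marked})\ge\pi\,\mathbb P(Z_t\in B)$. Sum over $t$. ∎

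Fix an integer $L$. A *script* for a finite list of deviations is a run of $\lfloor1/\epsilon\rfloor$ episodes in which exactly these deviations occur, in order and one per episode. Each must be preceded and followed by at least $L$ quiet episodes. We list only deviations at states on the current greedy path. A script can equally be counted in visits to one state.

A sequence of events is *$u$-sparse up to $T$* if, at each index $t\le T$, at most $u$ events have occurred since the latest run of $L$ consecutive non-events. If there is no such run, events are counted from the start.

**Lemma A.2.** *For small $\epsilon$, the following hold.*

- *(a) A fixed number of episodes with prescribed actions, containing at most $j$ deviations, has probability at least $c\epsilon^j$. We say that these episodes are forced at cost $j$.*
- *(b) A script has probability at least $c$.*
- *(c) Independent events of probability at most $\vartheta$ fail to be $u$-sparse up to $T$ with probability at most $TL^u\vartheta^{u+1}$.*
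- *(d) For an agent with two actions at a state, its deviations there ever outnumber its greedy plays with probability at most $\epsilon$.*

*Proof.* A given deviation has probability at least $\epsilon/m$, and a greedy play has probability at least $1-\epsilon$. This gives (a).

A script with $j$ deviations has at least $c\epsilon^{-j}$ possible timings. These are disjoint events, each of probability at least $(\epsilon/m)^j(1-\epsilon)^{nH/\epsilon}$. This gives (b).

A violation in (c) yields $u+1$ events whose successive indices differ by at most $L$. There are at most $TL^u$ such tuples.

In (d), the deviations are independent with probability $\epsilon/2$. The gambler's ruin formula gives the probability $\epsilon/(2-\epsilon)$. ∎

## B Proofs for Games with a Unique Optimum

Call a visit to $s_h$ a *success* if $o_h$ is played. At a success, every agent's target is at least $V_*(s_h)-M_{h+1}$. At any other visit, the targets are nonnegative. Thus (2) gives
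$$M_h'\le\bar\alpha M_h+\alpha M_{h+1}\quad\text{after a success},\qquad M_h'\le M_h+\beta\quad\text{otherwise}.\tag{7}$$
The right sides use the values at the start of the episode, since layer $h$ is updated before layer $h+1$.

### B.1 Proof of Lemma 3.1

The inequality $Q\le Q_*+\xi$ persists, because it implies that each target is at most the corresponding entry of $Q_*+\xi$. By Assumption 3.1, every action other than $o_j^i$ then has value at most $V_*(s_j)-\Delta+\xi$ at $s_j$. So $o_j$ is greedy whenever $M_j<\Delta-\xi$.

Put $W_j=\Lambda^{M_j/\beta}$, and consider an episode that starts with $\bar M_h<y$. At a visit to $s_j$ with $j\ge h$, convexity and (7) give
$$W_j'-W_j\le-\alpha W_j+\alpha W_{j+1}\mathbf 1(\text{success})+\Lambda W_j\mathbf 1(\text{no success}).$$

Let $\pi_j$ be the conditional probability that the episode visits $s_j$, and put $\pi_{H+1}=1$. A visit fails with probability at most $n\epsilon$. A success at $s_j$ is followed by a visit to $s_{j+1}$. With $\theta=1-1/(2H)$, it follows that
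$$\mathbb E[W_j'-W_j\mid Z_t]\le-\alpha\theta\pi_jW_j+\alpha\pi_{j+1}W_{j+1}.$$

Set $\Psi=\sum_{j=h}^H\theta^{-j}W_j$. The weights lie in $[1,2]$, and the drift telescopes:
$$\mathbb E[\Psi'-\Psi\mid Z_t]\le\alpha\theta^{-H}W_{H+1}\le2.$$
Initially $\Psi\le2H\Lambda^{x/\beta}$, whereas $\Psi\ge\Lambda^{y/\beta}$ when $\bar M_h\ge y$. Apply optional stopping at the minimum of this hitting time, $\sigma$, and a deterministic time. Letting the last tend to infinity proves the lemma. ∎

### B.2 Proof of Theorem 3.1

Put $p=(\epsilon/m)^n$. Every joint action has conditional probability at least $p$.

**Step 1: Removal of overestimates.** Treat the layers in the order $H,\dots,1$. For each layer, wait until every reachable entry in it has received $J$ further updates.

If layer $h+1$ satisfies $Q\le Q_*+e$ from some time on, the later targets in layer $h$ are at most $Q_*+e$. By (3), after the wait layer $h$ satisfies
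$$Q\le Q_*+e+H(1-\beta)^J\le Q_*+e+\xi/H$$
forever. Hence $Q\le Q_*+\xi$ from the end of the last wait, which we call $\tau_{H+1}$.

A layer has at most $nm^{nH}$ reachable entries. Each is updated with conditional probability at least $p^H$ per episode. By a union bound, the expected time to update all of them once is at most
$$1+p^{-H}\big(1+\log(nm^{nH})\big)\le4nH(\log m)p^{-H}.$$
Therefore $\mathbb E\tau_{H+1}\le4nH^2J(\log m)p^{-H}$.

**Step 2: Learning from the last layer backward.** For $h=H,\dots,1$, let $\tau_h$ be the first time by which $k_+$ consecutive visits to $s_h$, all after $\tau_{h+1}$, have been successes.

A block of $k_+$ visits takes at most $k_+p^{-(H-1)}$ episodes in conditional expectation. It consists of successes with conditional probability at least $p^{k_+}$. Thus
$$\mathbb E[\tau_h-\tau_{h+1}]\le k_+p^{-(H-1+k_+)}.$$
So $\tau:=\tau_1$ satisfies $\mathbb E\tau\le\bar T$.

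**Step 3: Retention of the learned layers.** Put $\tau_0=\tau+T$ and $x_h=(1-\zeta)\Delta+2(H+1-h)\xi$. Note that $x_1+\xi=\Delta-\xi$.

Suppose $\bar M_{h+1}<x_{h+1}+\xi$ throughout $[\tau_{h+1},\tau_h]$. This is automatic for $h=H$. Since $M_h\le1$, (7) gives
$$\bar M_h(\tau_h)\le\bar\alpha^{k_+}+x_{h+1}+\xi\le x_h.$$
Apply Lemma 3.1 at time $\tau_h$ with $x=x_h$ and $y=x_h+\xi$. The probability that the last display holds but $\bar M_h$ reaches $x_h+\xi$ during $[\tau_h,\tau_{h-1}]$ is at most
$$2H\Lambda^{-\xi/\beta}+2\,\mathbb E[\tau_{h-1}-\tau_h]\,\Lambda^{-(1-\zeta)\Delta/\beta}.$$
Sum over $h=H,\dots,1$. Outside these events, $\bar M_1<\Delta-\xi$ on $[\tau,\tau+T]$, so the greedy path is optimal. ∎

### B.3 Proof of Corollary 3.1

Let $B$ be the set of tables whose greedy path is suboptimal. Take
$$T_0=\lceil4\bar T\rceil,\qquad T_1=\Big\lfloor\min\Big\{\tfrac1{16}\Lambda^{(1-\zeta)\Delta/\beta},\ \tfrac1{8\delta}\Big\}\Big\rfloor.$$
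We may assume $\delta\le1/8$, since the claim is otherwise trivial.

From any admissible tables, a corruption occurs within $T_1$ episodes with probability at most $1/8$. For the uncorrupted process, $\mathbb P(\tau>T_0)\le1/4$. The failure probability in Theorem 3.1 with $T=T_1$ is at most $1/8+o(1)$, by the condition on $\beta$. Hence Lemma A.1 applies with $\pi=1/3$ for small $\epsilon$, and
$$\operatorname{Err}(\epsilon)\le3T_0/T_1+nH\epsilon+\delta.$$
This is the stated bound. ∎

### B.4 Proof of Theorem 3.2

There is one *spoiler* and there are $n-1$ *followers*. At each of $s_1,\dots,s_H$, each follower chooses in or out.

The states $s_h$ with $h<H$ are *gates*, and the spoiler has only one action there. If all followers are in, the reward is $0$ and play moves to $s_{h+1}$. Otherwise the reward is $v_h$, and the rest of the episode passes through states with one joint action and zero reward.

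At $s_H$ the spoiler chooses *work* or *spoil*. Spoiling gives reward $0$. If it works and $j$ followers are in, the reward is
$$1\ \text{ if }j=n-1,\qquad v_H\ \text{ if }j\in\{0,n-2\},\qquad 0\ \text{ otherwise}.$$
We choose $v_H<\dots<v_1<1-\Delta$ below, so Assumption 3.1 holds. Write $Q_h(\mathrm{in})$ and $Q_h(\mathrm{out})$ for a follower's entries at $s_h$. The bounds $0\le Q\le Q_*$ persist, so $Q_h(\mathrm{out})\le v_h$ always.

**Step 1: The payoffs and a reference trajectory.** Let $K$ be the least integer with $(1-\beta)^K<1-\Delta$. Then $K\le1+\Delta/((1-\Delta)\beta)$. Choose
$$\max\{(1-\beta)^K,\,1-2\Delta\}<v_H<1-\Delta,$$
and put $\bar v=\min\{1-\Delta,\,1-\beta+\beta v_H\}$, which exceeds $v_H$.

The reference trajectory starts with $Q_h(\mathrm{in})=1$ and $Q_h(\mathrm{out})=v_h$ for all followers and all $h$. The followers play greedily. The spoiler spoils in episodes $1,\dots,t_H$, where $t_H=K+2$, and works afterward.

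Suppose for now that $s_H$ is visited in every episode. The followers play in for $K$ episodes, then out once, then in once. Their entries are then
$$Q_H(\mathrm{in})=(1-\beta)^{K+1}<(1-\beta)v_H=Q_H(\mathrm{out}).$$
From then on they play out, and $Q_H(\mathrm{out})\uparrow v_H$. Let $y_H(t)$ be their larger entry before episode $t$. Then $y_H(t)\ge v_H$ for $t<t_H$, and $y_H(t)\to v_H$.

Given $v_{h+1},t_{h+1},y_{h+1}$ with these two properties, define
$$z_h(1)=1,\qquad z_h(t+1)=F\big(z_h(t),y_{h+1}(t)\big).$$
Then $z_h(t)>v_{h+1}$ for $t\le t_{h+1}$, and $z_h(t)\to v_{h+1}$ by contraction. Choose $v_h\in(v_{h+1},\bar v)$ below $\min_{t\le t_{h+1}}z_h(t)$ and different from every $z_h(t)$.

Let $t_h+1$ be the first $t$ with $z_h(t)<v_h$, so that $t_h\ge t_{h+1}$. Put $y_h(t)=z_h(t)$ for $t\le t_h$, and $y_h(t)=v_h$ afterward. The two properties hold again.

Since $t_1\ge\dots\ge t_H$, each $s_{h+1}$ is indeed visited in episodes $1,\dots,t_h$. So these sequences describe the reference trajectory wherever they are used. All its greedy comparisons are strict. After episode $t_1$,
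$$\text{every follower strictly prefers out at every }s_h,\qquad Q_H(\mathrm{in})\le(1-\beta)^{K+1}.\tag{8}$$
By continuity, the same actions are played and (8) holds if the starting entries are within a small $\xi>0$ of the reference ones. We take $\xi$ small enough for this and for the strict inequalities below, and then take $L$ large. Neither depends on $\epsilon$.

**Step 2: Reduction to one set of tables.** After an almost surely finite time, two properties hold forever. The spoiler strictly prefers work, because its entry for spoil is zero and its entry for work is positive. Also $Q_h(\mathrm{out})\ge v_h-\xi$ at every gate. The initial period does not affect frequencies.

Let $B$ be the set of tables with these properties in which $Q_h(\mathrm{in})\ge1-\xi$ for all followers and all $h$. By (7), $L$ consecutive optimal episodes lead into $B$.

Within a stretch of quiet episodes, the optimal ones are consecutive. To see this, note that after one optimal episode the greedy profile at $s_H$ stays optimal. A later failure must therefore come from a follower playing out at a gate. Its entry for out cannot decrease and its entry for in is frozen. So it plays out there for the rest of the stretch.

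Each quiet stretch thus contains at most $L$ optimal episodes that start outside $B$. Hence
$$\operatorname{Opt}(\epsilon)\le\operatorname{freq}(B)+(L+1)nH\epsilon.\tag{9}$$

**Step 3: Leaving the optimum.** Start in $B$, and run a script in which each follower deviates to out $L$ times at $s_H$. Each such deviation pays $v_H$. It leaves all entries for in at least $(1-\beta)(1-\xi)+\beta v_H>v_1$. So the greedy path stays optimal, and the next $L$ quiet episodes lead back into $B$.

At the end of the script, $Q_H(\mathrm{out})\ge v_H-\xi$ as well. Now force the reference trajectory, at cost $K+2$. By Lemma A.2, we reach (8) after $T_0=O(1/\epsilon)$ episodes with probability at least $c\epsilon^{K+2}$.

**Step 4: Duration of the trap.** Start from (8), with the spoiler preferring work, and put $d=\min\{K+4,(n-3)k_-\}$. Draw the deviation indicators at each state in advance, indexed by visit. Counted in visits, the tables at $s_H$ depend only on the indicators at $s_H$.

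First run a script at $s_H$ in which each follower deviates to in $L$ times. Each deviation pays $0$, since $n\ge4$. It leaves every entry for out at least $(1-\beta)(v_H-\xi)>(1-\beta)^{K+1}$, so out stays greedy. At the end,
$$Q_H(\mathrm{in})\le\xi,\qquad Q_H(\mathrm{out})\ge v_H-\xi\ge1-2\Delta.$$

Over the following visits, require two things:

- the visits with a deviation are $(K+3)$-sparse;
- among the deviations of each follower, those joined by at least $n-3$ other followers are $(k_--1)$-sparse.

By Lemma A.2(b) and (c), the script occurs and these requirements hold for $c_1\epsilon^{-d}$ visits with probability at least $c_2>0$.

While out is greedy, $L$ quiet visits restore $Q_H(\mathrm{out})\ge v_H-\xi$. Also, a follower who plays in receives $0$ unless at least $n-3$ others join it. A run of $L$ such zeros restores $Q_H(\mathrm{in})\le\xi$. Since $\beta\le\Delta$ and $\bar\alpha^{k_--1}>7\Delta$, the requirements give
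$$Q_H(\mathrm{out})\ge(1-\beta)^{K+3}(1-2\Delta)\ge(1-\Delta)^5(1-2\Delta)\ge1-7\Delta,$$
$$Q_H(\mathrm{in})\le1-(1-\xi)\bar\alpha^{k_--1}<1-7\Delta.$$
By induction, out remains greedy at $s_H$ during all these visits.

Now consider a gate $s_h$ while out is greedy everywhere. Every target there is at most $v_h$. A play of out multiplies $v_h-Q_h(\mathrm{out})$ by $\bar\alpha$. A play of in multiplies $v_h-Q_h(\mathrm{in})$ by at least $\bar\alpha$. So out stays greedy unless some follower's deviations outnumber its greedy plays there. By Lemma A.2(d), this happens at some gate with probability at most $nH\epsilon$.

While out is greedy at all gates, an episode reaches $s_H$ with probability at most $\epsilon^{(n-1)(H-1)}$. Take
$$T_1=\big\lfloor c_3\epsilon^{-(n-1)(H-1)-d}\big\rfloor,\qquad c_3=c_1c_2/4.$$
By Markov's inequality, the probability of more than $c_1\epsilon^{-d}$ such episodes among the next $T_1$ is at most $c_2/4$. Hence, for small $\epsilon$, out stays greedy everywhere for $T_1$ episodes with probability at least $c_2/2$. During this time the process avoids $B$.

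**Step 5: Conclusion.** Lemma A.1 gives
$$\operatorname{freq}(B)\le C\epsilon^{(n-1)(H-1)+d-K-3}.$$
By (5), $K+4\le(n-3)(H-1+k_-)$. So the exponent is at least $1$ for either value of $d$. Now apply (9). ∎

### B.5 Proof of Corollary 3.2

Put $\ell=\log(1/\Delta)$. We have $k\ge\max\{12,\ell/(2\alpha)\}$ and
$$k_+\le1+k\Big(1+\frac{\log((2H+2)/\zeta)}\ell\Big),\qquad k_-\ge k\Big(1-\frac{\log7}\ell\Big)\ge\frac{3k}4.$$
Corollary 3.1 and Theorem 3.2 give
$$\frac{(1-\zeta)\Delta}{n(H-1+k_+)}\le\beta_c(\mathcal U)\le\frac{\Delta/(1-\Delta)}{(n-3)(H-1+k_-)-5}.$$
The right side is below $\min(\alpha,\Delta)$ because its denominator is at least $k/3$. So Theorem 3.2 does apply at that rate.

Taking $\zeta=1/2$ and using $H\le1/\Delta$ proves the first claim. In the stated limit, $k\to\infty$ and $k_\pm/k\to1$ for each fixed $\zeta$. Letting $\zeta\downarrow0$ afterward proves the second. ∎

## C Proofs for Games with Multiple Optima

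Here the *deficit* of an entry $Q$ is $D=1-Q$. An optimal episode multiplies the deficit of each played entry by $\bar\alpha$. In particular, an optimal greedy profile stays greedy during quiet episodes.

### C.1 Proof of Theorem 4.1

Let $B$ be the set of tables in which every deficit is at least $\Delta/2$. Choose $L\ge m\lceil1/\beta\rceil$ with $\bar\alpha^L\le\beta$.

**Step 1: Persistent failure leads into $B$.** In a suboptimal episode, a played entry satisfies
$$\min\{D+\beta\Delta/2,\ \Delta/2\}\le D'\le D+\beta.\tag{10}$$
A greedy entry has the smallest deficit in its table. So $L$ consecutive quiet suboptimal episodes lead into $B$.

Suppose episodes $t-L,\dots,t$ are quiet and episode $t$ is suboptimal. Then all of them are suboptimal, and $Z_t\in B$. Hence
$$\operatorname{Err}(\epsilon)\le\operatorname{freq}(B)+(L+1)n\epsilon.$$

**Step 2: Reaching an optimum from $B$.** Fix an optimal profile $o$ and force it for $u/n$ episodes, at cost $u$. Its deficits are then at most $\Delta/4$, so it is greedy. After $L$ further quiet episodes they are at most $\beta$. All other deficits are still at least $\Delta/2$.

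**Step 3: Staying there.** Draw the future actions in advance as if $o$ stayed greedy. Require two things:

- the episodes with a deviation are $u$-sparse;
- for each agent $i$ and action $b\ne o^i$, among the plays of $b$ by $i$, those in which another agent deviates are $u$-sparse.

By Lemma A.2(c), both hold for $c\epsilon^{-u-1}$ episodes with probability at least $1/2$.

A run of $L$ quiet episodes restores $D^i(o^i)\le\beta$. So the first requirement and (10) give $D^i(o^i)\le(u+1)\beta$.

By Assumption 4.1, the profile $(b,o^{-i})$ is suboptimal. By (10), a run of $L$ such plays restores $D^i(b)\ge\Delta/2$, and none of them lowers $\min\{D^i(b),\Delta/2\}$. Any other play multiplies $D^i(b)$ by at least $\bar\alpha$. So the second requirement gives $D^i(b)\ge\bar\alpha^u\Delta/2$.

By (6) and induction, $o$ does stay greedy, and the process avoids $B$. Lemma A.1 applies with $T_0=O(1)$, $\pi\ge c\epsilon^u$, and $T_1\ge c\epsilon^{-u-1}$. It gives $\operatorname{freq}(B)=O(\epsilon)$. ∎

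### C.2 Proof of Theorem 4.2

Let $f$ be the number of followers. We take $\xi$ small and then $L$ large, depending only on the rates.

The target for out is always $1/2$. So after an almost surely finite time, $|Q(\mathrm{out})-1/2|\le\xi$ forever for every follower. Let $B$ be the set of tables with this property whose greedy profile is optimal. Then $\operatorname{Opt}(\epsilon)\le\operatorname{freq}(B)+n\epsilon$.

**Step 1: The trap.** Call the tables *trapped* if every follower has $Q(\mathrm{in})<\min\{1/2,Q(\mathrm{out})\}$. From trapped tables, the payoff is $1/2$ unless all followers deviate together.

Under this payoff, $Q(\mathrm{in})$ stays below $1/2$. If $Q(\mathrm{out})\ge1/2$, out therefore stays greedy. If $Q(\mathrm{out})<1/2$, each play multiplies the played entry's distance from $1/2$ by $\bar\alpha$. Then out stays greedy unless the follower's deviations outnumber its greedy plays.

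By Lemma A.2(d), the tables remain trapped for $\lfloor\epsilon^{-f}\rfloor$ episodes with probability at least $1-f\epsilon-2^{-f}$. Suppose that from every point of $B$ a trap is reached in $T_0$ episodes with probability at least $c\epsilon^j$. Lemma A.1 then gives
$$\operatorname{freq}(B)\le CT_0\,\epsilon^{f-j}.\tag{11}$$

Below we compute forced trajectories with $\xi=0$. They have bounded length, and the comparisons we use are uniformly strict. They therefore remain valid for small $\xi$.

**Step 2: The case $\beta\ge1/2$.** After $L$ quiet episodes from $B$, every follower has $Q(\mathrm{in})\ge1-\xi$. Force one follower out, and in the next episode force a different follower out. Then every follower has $1/2<Q(\mathrm{in})\le1-\beta/2$.

Now force a losing core profile. This gives $Q(\mathrm{in})\le(1-\beta)(1-\beta/2)<1/2$, so the tables are trapped. The total cost is at most $6$, and (11) proves both claims. Assume from now on that $\beta<1/2$.

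**Step 3: A decline without deviations.** Call the tables *primed* if the following hold:

- each core agent has two distinct entries in $(1-\beta,1]$;
- the greedy core profile and its bitwise complement both lose;
- all followers have $Q(\mathrm{in})=q>1/2$, where $q(1-\beta)^t\ne1/2$ for all integers $t\ge0$.

The ratio $\rho$ of a core agent's smaller entry to its larger one lies in $(1-\beta,1)$. A payoff of $0$ multiplies the larger entry by $1-\beta$. This reverses their order and changes the ratio to $(1-\beta)/\rho$, which again lies in $(1-\beta,1)$.

In quiet episodes the core therefore alternates between the two losing profiles. The followers' entries for in equal $q(1-\beta)^t$, and they all fall below $1/2$ in the same episode. The tables are then trapped.

The interval $(1-\beta,1)$ contains at most one number of the form $\frac12(1-\beta)^{-t}$. So at least one of
$$q=1-\beta\bar\alpha^2,\qquad q=1-\beta\bar\alpha^3\tag{12}$$
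satisfies the third condition. These values result from one loss followed by two or three wins. Followers prefer in throughout such a sequence, because $1-\beta>1/2$.

**Step 4: Priming $G_2$.** By symmetry, assume the greedy core profile is $00$. Run $L$ quiet episodes. Then force $11$ for $u=\lceil\log(\alpha\beta)/\log\bar\alpha\rceil$ episodes. The deficits $d_1,d_2$ of action $1$ are now at most $\alpha\beta$.

Next force $01$, then $00$, and then $11$ for $e$ episodes, where $e\in\{1,2\}$ is chosen according to (12). The pairs of deficits for actions $(0,1)$ become
$$\big(\bar\alpha\beta,\ \bar\alpha^ed_1\big)\quad\text{and}\quad\big(0,\ \bar\alpha^e(\beta+(1-\beta)d_2)\big).$$
Here $\bar\alpha^ed_1\le\alpha\bar\alpha\beta$, and the last entry lies in $[\bar\alpha^2\beta,(1-\alpha^2)\beta]$. So the tables are primed, with greedy core profile $10$.

The cost is at most $2u+8$, and $T_0=O(1)$. Since $f=n-2\ge2u+9$, (11) proves the first claim.

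**Step 5: Priming $G_4$.** If some core agent's greedy action is $1$, run a script in which it deviates to $0$ a total of $L$ times. Otherwise run $L$ quiet episodes. All payoffs are $1$, and each greedy entry is played at least as often as its alternative. So the greedy profile does not change. Afterward, all entries for $0$ and for in are at least $1-\xi$.

Force $1111$, at cost at most $4$. All entries for action $1$ are now at most $1-\beta$. So the greedy core profile is $0000$, and the followers still prefer in.

Run a second script, in which each core agent deviates to $1$ a total of $L$ times. Again all payoffs are $1$ and the greedy profile does not change. Afterward, all core entries and all entries for in are at least $1-\xi$.

Now force $1100$, $1000$, and $0100$, followed by $0000$ if (12) requires it. Agents 1 and 2 end with deficits $(0,\bar\alpha\beta)$. Agents 3 and 4 end with $(\bar\alpha^2\beta,0)$ or $(\bar\alpha^3\beta,0)$. So the tables are primed, with greedy core profile $0011$.

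The greedy core profile is $0011$ from the forced play of $1100$ onward. The total cost is therefore at most $4+2+3+3+2=14$, and $T_0=O(1/\epsilon)$. Since $f=n-4\ge16$, (11) proves the second claim. ∎
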